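# Sparse optimal control of quasilinear elliptic PDEs in measure spaces without the Kirchhoff transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study control by measures of the Dirichlet problem $-\nabla\cdot A(x,y)\nabla y=u$ on a bounded Lipschitz domain in $\mathbb R^d$, $d\ge2$. The coefficient $A(x,s)$ is bounded, uniformly elliptic, measurable in $x$, and locally Lipschitz in $s$ uniformly in $x$. We prove that every finite signed measure has exactly one renormalized solution if, uniformly in $x$ as $|s|\to\infty$, we have $\partial_sA=o(\log|s|)$ for $d=2$ and $\partial_sA=o(|s|^{-1}\log\log|s|)$ for $d\ge3$. In no dimension $d\geq 2$ can $o$ be replaced by $O$: for a smooth coefficient of critical growth, a Dirac measure can have a continuum of solutions. For bounded desired states, locally optimal states of the sparse control problem are bounded on either side of this threshold. If, in addition, $A$ is symmetric and continuously differentiable in $s$, first-order necessary conditions hold with a Hölder continuous adjoint state.

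## 1. Introduction

We consider the problem

$$\text{(P)}\qquad \min_{y,\;u\in\mathcal M(\Omega)}J(y,u):=\frac12\|y-y_d\|_{L^2(\Omega)}^2+\gamma\|u\|_{\mathcal M(\Omega)},$$

$$\text{(Eq)}\qquad\text{s.t.}\quad -\nabla\cdot A(x,y)\nabla y=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega.$$

Hoppe [14] analyzed (P) for $A(x,s)=\xi(s)\rho(x)$. In that case the Kirchhoff transform makes (Eq) linear, and well-posedness and differentiability of the control-to-state map follow. The product structure is lost for a body made of two materials whose conductivity laws are not proportional. We ask which parts of the theory survive without it.

Our main result determines the critical growth of $\partial_sA$ for well-posedness. For large $s$ let

$$\omega_d(s):=\log s\quad(d=2),\qquad \omega_d(s):=\frac{\log\log s}{s}\quad(d\ge3).$$

Under the standing assumptions of Section 1.1, we prove the following.

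- If $A$ is locally Lipschitz in $s$ and $\partial_sA=o(\omega_d(|s|))$, both uniformly in $x$, then (Eq) has a unique renormalized solution for every signed measure. The control-to-state map is sequentially weak-$\star$-to-strong continuous (Theorem 3.1).
- On the unit ball there are smooth symmetric coefficients, uniformly close to the identity and with $\partial_sA=O(\omega_d(|s|))$, for which a Dirac measure has a continuum of solutions. For $d\ge3$, uniqueness also fails for a smooth scalar coefficient that is globally Lipschitz in $s$ (Theorem 4.1).
- If $y_d$ is bounded, all locally optimal states are bounded. If, moreover, $A$ is symmetric and $C^1$ in $s$ with locally bounded derivative, the first-order conditions and the sparsity property hold with a Hölder continuous adjoint state. No growth condition on $\partial_sA$ is needed (Theorem 5.2).

We treat only Dirichlet conditions, whereas [14] allows mixed ones, and we do not discuss second-order conditions.

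Measure-valued controls are studied in [5, 18] for linear and in [6, 19] for semilinear elliptic equations. For general state-dependent coefficients with function-valued controls see [7]. The operator in (Eq) is not monotone. Uniqueness under Lipschitz conditions in $s$ is nevertheless classical for finite energy solutions [1, 3], and is known for integrable data [2, 20]. The difficulty lies in the part of $u$ that is concentrated on a set of zero capacity. For monotone operators $-\nabla\cdot a(x,\nabla y)$, such data are treated in [8, 12], and uniqueness was recently proved for classes of $p$-Laplace type operators in [9, 23]. These results do not allow dependence on $y$ itself. To our knowledge, neither side of the threshold above was known.

Our uniqueness proof shares its localization with De Filippis, Kuusi and Mingione [9]: record radii of the measure, excess decay, a lower potential bound, and differentiation of measures. Logarithmic test functions go back to Moser [17]. The additional ingredient, which replaces monotonicity, is a finite measure describing the flux across the set where two solutions coincide. We show that this measure is polynomially small on suitable bands of levels. A logarithmic estimate then absorbs a logarithmically growing defect of monotonicity, and this produces the rate $\omega_d$.

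Section 2 contains the linear theory and the existence results. Uniqueness is proved in Section 3 and the counterexamples are constructed in Section 4. Section 5 is devoted to optimality conditions.

### 1.1. Notation and assumptions

We write $\mathcal M(\Omega)=C_0(\Omega)^*$ and abbreviate its norm by $\|u\|$. Every $u\in\mathcal M(\Omega)$ splits uniquely as $u=u_0+u_s$, where $u_0$ does not charge sets of zero $H^1$-capacity and $u_s$ is concentrated on such a set. Measures in $L^1(\Omega)+H^{-1}(\Omega)$ have $u_s=0$; see [4]. Functions in $H^1$ are identified with their quasicontinuous representatives, so that $\langle u,\varphi\rangle=\int\varphi\,du$ for $u\in\mathcal M\cap H^{-1}$ and $\varphi\in H_0^1\cap L^\infty$.

Balls $B_r=B_r(x_0)$ are closed. We set
$$T_k(s):=\max\{-k,\min\{s,k\}\},\qquad \chi(t):=\min\{1,(2-t)^+\}.$$
The symbols $\lesssim$ and $\approx$ denote one- and two-sided bounds up to constants. An exponent $q\in(1,\frac d{d-1})$ is fixed. The following assumption holds throughout.

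**Assumption 1.1.** $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded domain with Lipschitz boundary, $\gamma>0$, and $y_d\in L^2(\Omega)$. The map $A\colon\Omega\times\mathbb R\to\mathbb R^{d\times d}$ is measurable in $x$ and continuous in $s$. There are $a_\bullet,a^\bullet>0$ with
$$A(x,s)\zeta\cdot\zeta\ge a_\bullet|\zeta|^2,\qquad |A(x,s)\zeta|\le a^\bullet|\zeta|\qquad\text{for all }x,s,\zeta.$$

We write $A(y)$ for $A(\cdot,y(\cdot))$. The next assumption is used only in Section 3.

**Assumption 1.2.** $A(x,\cdot)$ is locally Lipschitz and $|\partial_sA(x,s)|\le\omega(|s|)$ a.e., where $\omega$ is locally bounded on $[0,\infty)$ and $\omega(s)/\omega_d(s)\to0$ as $s\to\infty$.

**Example 1.3.** Let $A(x,s)=\xi_i(s)\rho_i(x)$ on the pieces of a finite measurable partition of $\Omega$, with $\rho_i$ bounded and uniformly elliptic, and $\xi_i$ Lipschitz and bounded between positive constants. For $d=2$, Assumption 1.2 always holds. For $d\ge3$ it holds if the functions $s\,\xi_i'(s)$ are bounded.

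## 2. Existence of states and of optimal controls

Distributional solutions need not be unique even for linear equations [21]. We therefore base the notion of solution on Stampacchia's duality method.

### 2.1. Linear equations with measure data

Let $\mathcal E$ be the set of measurable matrix fields on $\Omega$ that satisfy the bounds of Assumption 1.1, and let $L_\rho:=-\nabla\cdot\rho\nabla$ for $\rho\in\mathcal E$. Since $q'>d$, the solution $\varphi_f\in H_0^1$ of $L_{\rho^T}\varphi_f=f$ satisfies
$$\|\varphi_f\|_{C^{0,\alpha_0}(\overline\Omega)}\lesssim\|f\|_{W^{-1,q'}}$$
for some $\alpha_0>0$, uniformly in $\rho\in\mathcal E$ [10, Theorems 8.16 and 8.29]. Following [22], define $G_\rho u\in W_0^{1,q}(\Omega)$ by
$$\langle f,G_\rho u\rangle=\int_\Omega\varphi_f\,du\qquad\forall f\in W^{-1,q'}(\Omega).$$
This function is independent of $q$ and solves $L_\rho y=u$ in distributions. For $u\in\mathcal M\cap H^{-1}$ it is the solution in $H^1_0$.

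**Proposition 2.1.** *Let $\rho\in\mathcal E$, $u\in\mathcal M(\Omega)$, and $y=G_\rho u$.*

1. *$\|y\|_{W_0^{1,q}}\lesssim\|u\|$ uniformly in $\rho$. If $\rho_n\in\mathcal E$, $\rho_n\to\rho$ a.e., and $u_n\overset\star\rightharpoonup u$, then $G_{\rho_n}u_n\to y$ in $W_0^{1,q}$.*
2. *$T_ky\in H_0^1$, and $u_k:=L_\rho T_ky$ is a measure with $\|u_k\|\le\|u\|$. Moreover, $u_k\overset\star\rightharpoonup u$ as $k\to\infty$.*
3. *If $\varphi\in H_0^1\cap L^\infty$ vanishes a.e. on $\{|y|>k\}$ for some $k$, then*
$$\int\rho\nabla y\cdot\nabla\varphi=\int\varphi\,du_0.\tag{2.1}$$
*For every $\psi\in C(\overline\Omega)$,*
$$\lim_{k\to\infty}\frac1k\int\psi\,\rho\nabla T_ky\cdot\nabla T_ky=\int\psi\,d|u_s|.\tag{2.2}$$

*Proof.* These facts are known, and we recall the arguments.

1. By duality, $\|G_\rho u\|_{W_0^{1,q}}\lesssim\|u\|_*$, where $\|\cdot\|_*$ is the norm dual to $C^{0,\alpha_0}(\overline\Omega)\cap C_0(\Omega)$. By Arzelà–Ascoli, weak-$\star$ convergent sequences converge in this norm. For $f\in C_c^\infty(\Omega)$ we have $G_{\rho_n}f\to G_\rho f$ in $H_0^1$. Hence $\limsup_n\|G_{\rho_n}u_n-y\|_{W_0^{1,q}}\lesssim\|u-f\|_*$, which can be made arbitrarily small.

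2. First let $u$ be smooth. Testing with $T_ky$ gives $a_\bullet\|\nabla T_ky\|_{L^2}^2\le k\|u\|$. Let $T$ be smooth and odd, with $T'(0)=1$ and with $T'$ compactly supported and nonincreasing on $[0,\infty)$. Testing with $\operatorname{sign}(y)(1-T'(y))$ gives
$$\int|T''(y)|\,\rho\nabla y\cdot\nabla y\le\int(1-T'(y))|u|.$$
Since $L_\rho T(y)=T'(y)u-T''(y)\rho\nabla y\cdot\nabla y$, we get $\|L_\rho T(y)\|\le\|u\|$. Now approximate a general $u$ using part 1, and let $T$ tend to $T_k$. Finally, $T_ky\to y$ in $W_0^{1,q}$ gives $u_k\overset\star\rightharpoonup u$.

3. The function $G_\rho u$ is the unique renormalized solution of the linear problem [8, Theorems 2.33, 3.1 and 10.1]. Identity (2.1) is a special case of [8, Definition 2.13]. For $\psi\in C^1(\overline\Omega)$ that definition also gives
$$\int\rho\nabla y\cdot\nabla(\psi T_ky)=\int\psi T_ky\,du_0+k\int\psi\,d|u_s|.$$
Divide by $k$ and use that $y$ is finite quasi-everywhere. Density extends (2.2) to continuous $\psi$. ∎

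For $B_r\subset\Omega$ put
$$m(r):=r^{2-d}|u|(B_r),\qquad \Phi_y(r):=r\Big(r^{-d}\int_{B_r}|\nabla y|^q\Big)^{1/q}.$$

**Lemma 2.2.** *There are $\alpha\in(0,1)$, $\theta\in(0,\frac18]$ and $C$, depending only on $d,q,a_\bullet,a^\bullet$, such that $y=G_\rho u$ satisfies*
$$\Phi_y(\theta r)\le\tfrac12\theta^\alpha\Phi_y(r)+Cm(r),\tag{2.3}$$
$$\int_{B_{r/2}\cap\{|y-c|<t\}}|\nabla y|^2\le Ct\,r^{d-2}\big(m(r)+\Phi_y(r)\big)\qquad(c\in\mathbb R,\ t>0).\tag{2.4}$$

*Proof.* By mollification and Proposition 2.1.1 we may assume that $u$ is smooth. Let $v$ solve $L_\rho v=u$ in $B_r$ with zero boundary values. Scaling Proposition 2.1.1 gives $\Phi_v(r)\lesssim m(r)$. The function $w=y-v$ solves the homogeneous equation. The inequalities of Caccioppoli, De Giorgi and Poincaré give, for some $\alpha>0$,
$$\Phi_w(\theta r)\lesssim\operatorname{osc}_{B_{2\theta r}}w\lesssim\theta^{2\alpha}\Phi_w(r).$$
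A small $\theta$ yields (2.3). For (2.4), test with $\eta\,T_t(y-c)$, where $\eta$ is a cutoff for $B_{r/2}$ in $B_r$. ∎

### 2.2. Solutions of (Eq) and (P)

**Definition 2.3.** A function $y\in W_0^{1,q}(\Omega)$ is a *solution* of (Eq) if $y=G_{A(y)}u$. We then call $(y,u)$ *admissible*.

Equivalently, $y$ is a renormalized solution in the sense of [8] for the coefficient $A(y)$. Every weak solution in $H_0^1$ with datum in $\mathcal M\cap H^{-1}$ is a solution.

**Proposition 2.4.** *For each $u\in\mathcal M(\Omega)$, (Eq) has a solution. If $(y_n,u_n)$ are admissible and $u_n\overset\star\rightharpoonup u$, then a subsequence of $(y_n)$ converges in $W_0^{1,q}$ to a solution with datum $u$. Problem (P) has a global solution.*

*Proof.* By Proposition 2.1.1, the map $v\mapsto G_{A(v)}u$ is continuous on $L^q$ and has relatively compact range. Schauder's theorem gives a solution. For the second claim, pass to a subsequence of $(y_n)$ that converges a.e. and apply Proposition 2.1.1 with $\rho_n=A(y_n)$. The last claim follows by the direct method, since $\gamma>0$ and $J(0,0)<\infty$. ∎

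## 3. Well-posedness of the state equation

**Theorem 3.1.** *Under Assumptions 1.1 and 1.2, (Eq) has exactly one solution $S(u)$ for every $u\in\mathcal M(\Omega)$. If $u_n\overset\star\rightharpoonup u$, then $S(u_n)\to S(u)$ in $W_0^{1,q}(\Omega)$.*

By Proposition 2.4, only uniqueness needs proof. Section 3.1 reduces it to the vanishing of a measure $\sigma$ with $|\sigma|\lesssim|u_s|$. Sections 3.2 and 3.3 show that the density of $\sigma$ is zero.

To treat all dimensions together, set
$$g(s):=1,\quad\ell(s):=|s|\quad(d=2),\qquad g(s):=1+|s|,\quad\ell(s):=\log(1+|s|)\quad(d\ge3).$$
Then $\ell'=1/g$ on $(0,\infty)$, and $g(s)\omega_d(s)\sim\log\ell(s)$ as $s\to\infty$. The function
$$\lambda(\tau):=1+4a^\bullet+2\sup\{g(t)\omega(|t|):\ell(t)\le\tau+1\}$$
is nondecreasing and satisfies
$$|A(x,s)-A(x,t)|\le\frac{\lambda(\ell(s))}{g(s)}|s-t|,\qquad\lambda(\tau)=o(\log\tau)\quad(\tau\to\infty).\tag{3.1}$$
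For the first inequality, use the derivative bound if $|s-t|\le g(s)/2$, and boundedness of $A$ otherwise.

### 3.1. The flux between two solutions

Let $y_1,y_2$ be solutions with the same datum $u$. Define
$$z:=y_1-y_2,\qquad F:=A(y_1)\nabla y_1-A(y_2)\nabla y_2,\qquad F^\pm:=\pm\mathbf 1_{\{\pm z>0\}}F.$$
Since $F=0$ a.e. on $\{z=0\}$, we have $F=F^+-F^-$. With $D:=\lambda(\ell(y_1))|\nabla y_2|/g(y_1)$, (3.1) gives
$$|F|\le a^\bullet|\nabla z|+D|z|,\qquad F\cdot\nabla z\ge\frac{a_\bullet}2|\nabla z|^2-\frac{D^2z^2}{2a_\bullet}.\tag{3.2}$$

Let $\mathcal T$ consist of all $\varphi\in H^1(\Omega)\cap L^\infty(\Omega)$ that vanish a.e. on $\{|y_1|+|y_2|>j\}$ for some $j$. No boundary condition is imposed. On the complement of such a set, $\nabla y_i$, $F$ and $D$ are square integrable. The space $\mathcal T$ is stable under multiplication by Lipschitz functions of $(x,y_1,y_2)$, and it contains
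$$\chi_j:=\chi\big((|y_1|+|y_2|)/j\big).$$
Define
$$\mathcal K(\varphi):=-\int F^+\cdot\nabla\varphi,\qquad\varphi\in\mathcal T.$$
By (2.1), $\int F\cdot\nabla\varphi=0$ for $\varphi\in\mathcal T\cap H_0^1$. For such $\varphi$ we therefore also have $\mathcal K(\varphi)=-\int F^-\cdot\nabla\varphi$.

**Lemma 3.2.** *If $0\le\varphi\in\mathcal T$, then $\mathcal K(\varphi)\ge0$. For all $\varphi\in\mathcal T$ and $\delta>0$,*
$$\int\varphi^2\frac{|\nabla z^+|^2}{(z^++\delta)^2}\lesssim\int\big(|\nabla\varphi|^2+\varphi^2D^2\big)+\frac{\mathcal K(\varphi^2)}\delta.\tag{3.3}$$
*If $\varphi\in\mathcal T\cap H_0^1$, the same estimate holds for $z^-$.*

*Proof.* Let $\varphi\ge0$ and $H_\delta:=\min\{1,z^+/\delta\}$. Then $\varphi H_\delta\in\mathcal T\cap H_0^1$, so (3.2) gives
$$-\int H_\delta F\cdot\nabla\varphi=\frac1\delta\int_{\{0<z<\delta\}}\varphi F\cdot\nabla z\ge-\frac\delta{2a_\bullet}\int\varphi D^2.$$
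Letting $\delta\to0$ proves positivity. Consequently, for any $\varphi\in\mathcal T$,
$$\int\frac{\varphi^2F^+\cdot\nabla z^+}{(z^++\delta)^2}-2\int\frac{\varphi F^+\cdot\nabla\varphi}{z^++\delta}=\mathcal K\Big(\frac{\varphi^2}{z^++\delta}\Big)\le\frac{\mathcal K(\varphi^2)}\delta.$$
Now (3.2) and Young's inequality give (3.3). For $z^-$ use the representation of $\mathcal K$ by $F^-$. ∎

We next construct the measures $\sigma$ and $\kappa$. The functions $\sigma_j:=-F^+\cdot\nabla\chi_j$ satisfy
$$|\sigma_j|\lesssim j^{-1}\big(|\nabla T_{2j}y_1|^2+|\nabla T_{2j}y_2|^2\big).$$
By (2.2), a subsequence converges weak-$\star$ in $C(\overline\Omega)^*$ to a measure $\sigma$ with $|\sigma|\lesssim|u_s|$. Since $\chi_j$ increases with $j$ and $\mathcal K(\chi_j)=\int\sigma_j$, positivity yields
$$0\le\mathcal K(\chi_j)\le\sigma(\Omega)\qquad\text{for all }j.\tag{3.4}$$

The distributions
$$\psi\mapsto\mathcal K(\psi\chi_j)=\int\psi\sigma_j-\int\chi_jF^+\cdot\nabla\psi$$
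are nonnegative and belong to $L^1+H^{-1}$. By (3.4) they increase to a finite measure $\kappa\ge0$ that does not charge sets of zero capacity. Passing to the limit and using $\nabla\cdot F=0$, we obtain
$$\int F^\pm\cdot\nabla\psi=\int\psi\,d(\sigma-\kappa)\qquad\forall\psi\in C_c^\infty(\Omega).\tag{3.5}$$

**Lemma 3.3.** *If $\sigma=0$, then $y_1\le y_2$.*

*Proof.* By (3.4), $\mathcal K(\chi_j^2)\le\mathcal K(\chi_j)=0$. Thus, for $\varphi=\chi_j$, the right-hand side of (3.3) is finite and independent of $\delta$. The functions
$$w_\delta:=\min\Big\{1,\frac{\log(1+z^+/\delta)}{\log(1+\delta^{-1/2})}\Big\}\in W_0^{1,1}(\Omega)$$
tend to $\mathbf 1_{\{z>0\}}$ as $\delta\to0$, and $\chi_j\nabla w_\delta\to0$ in $L^2$. Friedrichs' inequality for $\chi_jw_\delta$ gives in the limit
$$\int_{\{z>0\}}\chi_j\lesssim\int|\nabla\chi_j|\lesssim\frac1j.$$
Let $j\to\infty$. ∎

We also need the part of $\kappa$ that belongs to a band of levels. For $k\in\mathbb N$ let $\beta_k:=\chi(|\ell(y_1)-k^2|/k)$. Let $\kappa_k$ be the increasing limit, as $j\to\infty$, of the measures $\psi\mapsto\mathcal K(\psi\beta_k\chi_j)$. Since $\sum_k\beta_k\le2$, we have $\sum_k\kappa_k(\Omega)\le2\kappa(\Omega)<\infty$. We can therefore fix integers $k_n$ with
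$$k_n\ge n^4,\qquad\kappa_{k_n}(\Omega)\le1/k_n.\tag{3.6}$$

Suppose that $B_r\subset\Omega$ and that $\varphi\in\mathcal T$, $0\le\varphi\le1$, vanishes outside $B_{r/2}$. Comparing $\varphi$ with $\psi\chi_j$ or $\psi\beta_k\chi_j$, for a cutoff $\psi$ and large $j$, gives
$$\begin{aligned}\mathcal K(\varphi)&\le\kappa(B_r),\\ \mathcal K(\varphi)&\le\kappa_k(B_r)\quad\text{if }|\ell(y_1)-k^2|\le k\text{ a.e. on }\{\varphi>0\}.\end{aligned}\tag{3.7}$$

### 3.2. Choice of points and radii

Write $\sigma=\sigma'|u|$ with a bounded density $\sigma'$. We claim that $|u_s|$-almost every $x_0\in\Omega$ has the following properties, where limits refer to $r\to0$.

- **(a)** $x_0\in\operatorname{supp}u$ is a Lebesgue point of $\sigma'$ with respect to $|u|$, and $\kappa(B_r)=o(|u|(B_r))$.
- **(b)** Either $u^-(B_r)=o(u^+(B_r))$ or $u^+(B_r)=o(u^-(B_r))$.
- **(c)** $\limsup r^{-\alpha}m(r)=\infty$.
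- **(d)** For all large $n$, $\kappa_{k_n}(B_r)\le k_n^{-1/2}|u|(B_r)$ for every $r>0$.

Properties (a) and (b) follow from differentiation of Radon measures [16, Chapter 2] and $\kappa\perp u_s$.

The measure $u_s$ is carried by a set of zero capacity, which is $\mathcal H^{d-2+\alpha}$-null [13, Theorem 2.26]. On the set where the upper limit in (c) is at most $t$, we have $|u|\lesssim t\,\mathcal H^{d-2+\alpha}$ [16, Theorem 6.9]. This proves (c).

By (3.6) and the weak type inequality for the centered maximal function with respect to $|u|$ [16, Theorem 2.19], the $n$-th condition in (d) fails on a set of $|u|$-measure $\lesssim k_n^{-1/2}\le n^{-2}$. The Borel–Cantelli lemma proves (d).

Fix such a point $x_0$, and $R_0>0$ with $B_{8R_0}\subset\Omega$. Constants may now depend on $x_0$, $u$ and $y_i$, but not on $r$. Let $c_i(r)$ be the mean of $y_i$ over $B_r$, and let $\Phi:=\Phi_{y_1}+\Phi_{y_2}$.

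**Lemma 3.4.** *There is $b>0$ such that $m(r)\le b\,g(c_1(r))$ for small $r$, and*
$$\big|B_r\cap\{m(r)>b\,g(y_1)\}\big|=o(r^d)\qquad(r\to0).$$

*Proof.* If $m$ is bounded, the claim follows from $g\ge1$. This covers $d=2$. Let $d\ge3$ and let $m$ be unbounded. We treat the first alternative in (b); the second is symmetric. The quantity
$$I(r):=\int_{B_{R_0}}(r+|x-x_0|)^{2-d}\,du^+(x)$$
increases as $r\downarrow0$, and $m(r)\lesssim I(r)$ for small $r$. Hence $I(r)\to\infty$.

Put $\rho=A(y_1)$. The Green function of $L_\rho$ is nonnegative, is $\lesssim|x-x'|^{2-d}$ in $\Omega$, and is $\gtrsim|x-x'|^{2-d}$ for $x,x'\in B_{R_0}$ [11, Theorem 1.1]. Thus $G_\rho u^+\gtrsim I(r)$ on $B_r$. For any $R\le R_0$, the layer cake formula gives
$$r^{-d}\int_{B_r}G_\rho u^-\lesssim\int_\Omega(r+|x-x_0|)^{2-d}\,du^-\le I(r)\sup_{t\le R}\frac{u^-(B_t)}{u^+(B_t)}+R^{2-d}\|u\|.$$
So the mean of $G_\rho u^-$ over $B_r$ is $o(I(r))$. Since $y_1=G_\rho u^+-G_\rho u^-$, both claims follow, the second by Chebyshev's inequality. ∎

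**Lemma 3.5.** *There are $r_n\to0$ and positive $\varepsilon_n\to0$ such that*
$$\Phi(r_n)\lesssim m(r_n),\qquad |u|(B_{r_n})\lesssim|u|(B_{r_n/8}),\tag{3.8}$$
*and such that the following holds for every fixed $t>0$, with $\ell_n:=\ell(c_1(r_n))$.*

1. *$\lambda(\ell_n+t)=o(\log(1/\varepsilon_n))$.*
2. *For large $n$, we have $\mathcal K(\varphi)\le\varepsilon_n|u|(B_{r_n})$ whenever $\varphi\in\mathcal T$, $0\le\varphi\le1$, vanishes outside $B_{r_n/2}\cap\{|\ell(y_1)-\ell_n|\le t\}$.*

*Proof.* Let $R_i:=\theta^iR_0$ and $\mu_i:=R_i^{-\alpha}m(R_i)>0$. Call $R_i$ a *record radius* if $\mu_{i+1}\ge\max_{l\le i}\mu_l$; compare [9]. By (c) there are infinitely many. At a record radius, $\mu_i\le\mu_{i+1}\le\theta^{2-d-\alpha}\mu_i$. The first of these inequalities gives the second estimate in (3.8).

Iteration of (2.3) gives $R_l^{-\alpha}\Phi(R_l)\lesssim\max_{j\le l}\mu_j$. If $R_i>R_{i'}$ are consecutive record radii, it follows that
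$$\Phi(R_l)\lesssim\theta^{\alpha(l-i)}m(R_i)\qquad(i\le l<i').$$
In particular, (3.8) holds at every record radius. Poincaré's inequality gives $|c_1(R_{l+1})-c_1(R_l)|\lesssim\Phi(R_l)$. Summing and using Lemma 3.4, we find
$$|c_1(R_{i'})-c_1(R_i)|\lesssim m(R_i)\lesssim g(c_1(R_i)).$$
Since $\ell(s+t)\le\ell(s)+|t|/g(s)$, we conclude that
$$\ell(c_1(R_{i'}))\le\ell(c_1(R_i))+C.\tag{3.9}$$

Suppose first that $\ell(c_1(r))$ is bounded on the record radii. Let $r_n$ enumerate them, and put $\varepsilon_n:=\frac1n+\kappa(B_{r_n})/|u|(B_{r_n})$. The claims follow from (a) and (3.7).

Otherwise, let $r_n$ be the largest record radius with $\ell(c_1(r_n))\ge k_n^2$, and put $\varepsilon_n:=k_n^{-1/2}$. Then $r_n\to0$, and (3.9) gives $k_n^2\le\ell_n\le k_n^2+C$ for large $n$. Claim 1 follows from (3.1). Claim 2 follows from (d) and (3.7) once $k_n\ge C+t$. ∎

### 3.3. Proof of Theorem 3.1

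We show that $\sigma'(x_0)=0$. Write $r=r_n$, $m=m(r_n)$, $c_i=c_i(r_n)$ and $\varepsilon=\varepsilon_n$. Fix $N\ge1$. Limits refer to $n\to\infty$ with $N$ fixed, and constants depend on $N$ only when written $C_N$.

*Step 1: a cutoff in the values of the solutions.* Put
$$V:=\frac{|y_1-c_1|+|y_2-c_2|}m,\qquad h:=\chi\Big(\frac VN\Big)\,\chi\Big(\frac m{b\,g(y_1)}\Big)\in\mathcal T.$$
By (3.8) and Poincaré's inequality, $\int_{B_r}V\lesssim r^d$. With Lemma 3.4 this gives
$$\limsup r^{-d}|B_r\cap\{h<1\}|\lesssim1/N.\tag{3.10}$$
By (2.4) and (3.8),
$$\int_{B_{r/2}\cap\{V<2N\}}\big(|\nabla y_1|^2+|\nabla y_2|^2\big)\le C_Nm^2r^{d-2}.\tag{3.11}$$
Moreover,
$$|\nabla h|\lesssim\frac{\mathbf 1_{\{V<2N\}}}m\Big(\frac{|\nabla y_1|+|\nabla y_2|}N+|\nabla y_1|\,\mathbf 1_{\{m>b\,g(y_1)\}}\Big).$$
It follows that
$$\int_{B_{r/2}}|\nabla h|^2\le C_Nr^{d-2},\qquad\limsup r^{1-d}\int_{B_{r/2}}|\nabla h|\lesssim\frac1N.\tag{3.12}$$
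For the second estimate, apply (3.8) to the first summand. For the other summand use Cauchy–Schwarz, (3.11) and Lemma 3.4.

On $\{h>0\}$ we have $|y_1-c_1|\le2Nm$ and $m\le2b\min\{g(y_1),g(c_1)\}$. Hence $|\ell(y_1)-\ell_n|\le4bN$ there. With $K:=\lambda(\ell_n+4bN)\ge1$, we get $D\le2bK|\nabla y_2|/m$ on this set. By (3.11) and Lemma 3.5.1,
$$\int_{B_{r/2}}h^2D^2\le C_NK^2r^{d-2},\qquad K=o(\log(1/\varepsilon)).\tag{3.13}$$

*Step 2: one part of $z$ is small on most of the ball.* Let $\eta$ be a cutoff for $B_{r/4}$ in $B_{r/2}$. Lemma 3.5.2 gives $\mathcal K(\eta^2h^2)\le\varepsilon mr^{d-2}$ for large $n$. Applying (3.3) with $\varphi=\eta h$ and $\delta=\varepsilon m$ yields, for both signs,
$$\int_{B_{r/4}}h^2\frac{|\nabla z^\pm|^2}{(z^\pm+\varepsilon m)^2}\le C_NK^2r^{d-2}.\tag{3.14}$$
For each $n$, choose the sign so that $z^\pm$ vanishes on at least half of $B_{r/4}$. This choice does not depend on $N$. Let
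$$w:=\min\Big\{1,\frac{\log(1+z^\pm/(\varepsilon m))}{\log(1+\varepsilon^{-1/2})}\Big\}.$$
By (3.13) and (3.14), $\int_{B_{r/4}}h|\nabla w|=o(r^{d-1})$. Since $hw$ vanishes on half of $B_{r/4}$, Poincaré's inequality and (3.12) give
$$\limsup r^{-d}\int_{B_{r/4}}hw\lesssim1/N.$$
We have $w=1$ where $z^\pm\ge\sqrt\varepsilon\,m$. In view of (3.10), the set
$$E:=B_{r/4}\cap\big(\{h<1\}\cup\{z^\pm\ge\sqrt\varepsilon\,m\}\big)$$
therefore satisfies $\limsup r^{-d}|E|\lesssim1/N$.

*Step 3: the corresponding flux is small.* Hölder's inequality and (3.8) give
$$\int_E|F^\pm|\lesssim mr^{d-1}\big(r^{-d}|E|\big)^{1-1/q}.$$
On $B_{r/4}\setminus E$ we have $h=1$, and (3.2) gives
$$|F^\pm|\lesssim\sqrt\varepsilon\,m\Big(\frac{|\nabla z^\pm|}{z^\pm+\varepsilon m}+D\Big).$$
By (3.13) and (3.14), the integral of $|F^\pm|$ over this set is at most $C_N\sqrt\varepsilon\,Kmr^{d-1}=o(mr^{d-1})$. Letting $n\to\infty$ and then $N\to\infty$, we obtain
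$$\frac1r\int_{B_{r/4}}|F^\pm|=o(|u|(B_r)).$$

Now take in (3.5) a cutoff $\psi$ for $B_{r/8}$ in $B_{r/4}$. By (a),
$$|\sigma'(x_0)|\,|u|(B_{r/8})\le|\sigma'(x_0)|\int\psi\,d|u|=o(|u|(B_r)).$$
The second estimate in (3.8) forces $\sigma'(x_0)=0$.

This holds at $|u_s|$-almost every point, and $|\sigma|\lesssim|u_s|$. Hence $\sigma=0$, and Lemma 3.3 gives $y_1\le y_2$. Exchanging the two solutions completes the proof. ∎

**Remark 3.6.** Theorem 3.1 extends to $A(x,s)=\xi(s)A_0(x,s)$, where $A_0$ satisfies Assumptions 1.1 and 1.2 and $\xi$ is merely continuous and bounded between positive constants. Indeed, let $\Xi(s)=\int_0^s\xi$ and let $y$ be a solution. Proposition 2.1.2 gives $\Xi(T_ky)=G_{A_0(y)}u_k$, and hence $\Xi(y)=G_{A_0(y)}u$. Thus $\Xi(y)$ solves (Eq) for the coefficient $A_0(x,\Xi^{-1}(s))$, which satisfies Assumption 1.2. This includes the coefficients of [14].

## 4. Sharpness of the growth condition

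We perturb the Green function of the Laplacian by an odd function, and then fit a single coefficient to the whole family of perturbations.

**Theorem 4.1.** *Let $\Omega$ be the open unit ball in $\mathbb R^d$, $d\ge2$, and let $\varepsilon\in(0,1)$.*

1. *There is a symmetric $A\in C^\infty(\overline\Omega\times\mathbb R;\mathbb R^{d\times d})$ with $|A-\mathrm{Id}|\le\varepsilon$ and*
$$\sup_x|\partial_sA(x,s)|=O(\omega_d(|s|))\qquad(|s|\to\infty),$$
*for which (Eq) with $u=\delta_0$ has a continuum of positive solutions.*
2. *For $d\ge3$, the same conclusion holds for some $A=a\,\mathrm{Id}$ with $a\in C^\infty(\overline\Omega\times\mathbb R)$, $|a-1|\le\varepsilon$, and $\sup_x|\partial_sa(x,s)|=O(|s|^{-1}\log^2|s|)$.*

*Proof.* Write $r=|x|$, $\tau=3+\log(1/r)$ and $\Gamma=G_{\mathrm{Id}}\delta_0$. Then $|\nabla\Gamma|$ is a constant multiple of $r^{1-d}$. Consider the double cones
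$$\mathcal C_1=\{0<r\le\tfrac14,\ |x_d|\ge\tfrac34r\},\qquad\mathcal C_2=\{0<r\le\tfrac12,\ |x_d|\ge\tfrac12r\}.$$
Choose functions $\psi_1,\psi_2$ with values in $[0,1]$, each the product of a smooth function of $r$ and a smooth even function of $x_d/r$. We require that $\psi_i=0$ outside $\mathcal C_i$, that $\psi_2=1$ on $\mathcal C_1$, and that $\psi_1=1$ on $\{0<r\le\frac18,\ |x_d|\ge\frac78r\}$.

*Step 1: an odd potential.* Let
$$f:=\operatorname{sign}(x_d)\,\psi_1r^{-d}\tau^{-2}\in L^1(\Omega),\qquad z_0:=G_{\mathrm{Id}}f.$$
The function $z_0$ is odd in $x_d$ and smooth on $\overline\Omega\setminus\{0\}$. We claim that
$$|z_0|+r|\nabla z_0|+r^2|\nabla^2z_0|\lesssim r^{2-d}\tau^{-2},\qquad|z_0|\gtrsim r^{2-d}\tau^{-2}\ \text{ on }\mathcal C_2.\tag{4.1}$$
On the upper half ball, $v:=x_dr^{1-d}\tau^{-2}$ satisfies
$$-\Delta v=x_dr^{-d-1}\big((d-1)\tau^{-2}+2(d-2)\tau^{-3}-6\tau^{-4}\big)\ge f/4.$$
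Apply the maximum principle to the potential of $f\mathbf 1_{\{r>\delta\}}$ and let $\delta\to0$. This gives $0\le z_0\le4v$ on the half ball. Scaled Schauder estimates give the bounds for the derivatives.

For the lower bound, let $x,x'$ lie in the upper half of $\mathcal C_2$, with $|x|/8\le|x'|\le|x|/4$. The Green function of the unit half ball at $(x,x')$ dominates that of the half ball of radius $2|x|$, which is $\gtrsim|x|^{2-d}$ by scaling. The integral of $f$ over these $x'$ is $\gtrsim\tau(x)^{-2}$. This proves (4.1).

*Step 2: a family of linear equations.* Put
$$z:=z_0\Big(\frac{\tau^2}{\log\tau}\Big)^{\psi_2},\qquad W_0(x):=-\frac x{r^d}\int_r^1f\Big(\frac{tx}r\Big)t^{d-1}\,dt,\qquad W:=W_0+\nabla z_0-\nabla z.$$
Away from the origin, $\nabla\cdot W_0=f=-\Delta z_0$, so $\nabla\cdot(\nabla z+W)=0$. The field $W_0$ vanishes outside $\mathcal C_1$ and satisfies $|W_0|\lesssim r^{1-d}$. The field $W$ vanishes outside $\mathcal C_2$.

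By (4.1), $|z|\lesssim r^{2-d}/\log\tau$ everywhere, and the reverse bound holds on $\mathcal C_1$. On $\mathcal C_2$, logarithmic differentiation gives $|\nabla z|+|\nabla z_0|\lesssim|z|r^{-1}\log\tau$. Altogether,
$$|W|\lesssim\frac{\log\tau}r|z|,\qquad|W|+|\nabla z|\lesssim|\nabla\Gamma|.\tag{4.2}$$

Let $y_t:=\Gamma+tz$ for $|t|\le2t_0$. For small $t_0$ we have $|\nabla y_t-\nabla\Gamma|\le\frac12|\nabla\Gamma|$. Radial integration from the boundary then gives $\frac12\Gamma\le y_t\le\frac32\Gamma$. The symmetric matrix
$$R(x,t):=t\,\frac{W\otimes\nabla y_t+\nabla y_t\otimes W}{|\nabla y_t|^2}-t\,\frac{(W\cdot\nabla y_t)\,\nabla y_t\otimes\nabla y_t}{|\nabla y_t|^4}$$
vanishes outside $\mathcal C_2$ and satisfies $R\nabla y_t=tW$. Therefore
$$\nabla\cdot(\mathrm{Id}+R(\cdot,t))\nabla y_t=0\qquad\text{in }\Omega\setminus\{0\}.\tag{4.3}$$
By (4.2), $|R|\lesssim|t|$ and $|R|+|\partial_tR|\lesssim|W|/|\nabla\Gamma|$.

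*Step 3: the coefficient.* Take $\zeta\in C_c^\infty((-2t_0,2t_0);[0,1])$ with $\zeta=1$ on $[-t_0,t_0]$. Set $A(x,s):=\mathrm{Id}$ for $x\notin\mathcal C_2$, and
$$A(x,s):=\mathrm{Id}+\zeta(t)R(x,t),\qquad t=\frac{s-\Gamma(x)}{z(x)},\qquad x\in\mathcal C_2.$$
For small $t_0$ we have $|A-\mathrm{Id}|\le\varepsilon$. Since $z\ne0$ on $\mathcal C_2$, the coefficient is smooth for $x\ne0$. It differs from $\mathrm{Id}$ only where $\frac12\Gamma(x)\le s\le\frac32\Gamma(x)$, so it equals $\mathrm{Id}$ near every point $(0,s)$. Thus $A$ is smooth everywhere. Where $s\approx\Gamma(x)$ is large, (4.2) gives
$$|\partial_sA|\lesssim\frac{|W|}{|\nabla\Gamma|\,|z|}\lesssim r^{d-2}\log\tau\approx\omega_d(s).$$

*Step 4: each $y_t$ is a solution.* Let $|t|\le t_0$ and $\rho:=A(y_t)=\mathrm{Id}+R(\cdot,t)$. The level sets $\{y_t=k\}$ are smooth radial graphs that shrink to the origin as $k\to\infty$. By (4.3),
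$$L_\rho T_ky_t=\frac{\rho\nabla y_t\cdot\nabla y_t}{|\nabla y_t|}\,\mathcal H^{d-1}|_{\{y_t=k\}}\ge0.$$
The mass of this measure is $-\int_{\partial\Omega}\partial_ry_t=1$, because $z$ is odd. Hence $L_\rho T_ky_t\overset\star\rightharpoonup\delta_0$. Since $T_ky_t\in H_0^1$, Proposition 2.1.1 gives $y_t=G_\rho\delta_0$. This proves part 1.

*Step 5: a scalar coefficient.* Let $d\ge3$, and now take $z:=z_0$ and $y_t:=\Gamma+tz_0$. Define $a_t$ by
$$\nabla y_t\cdot\nabla\log a_t=tf,\qquad a_t=1\ \text{ on }\partial\Omega.$$
Then (4.3) holds with $R:=(a_t-1)\mathrm{Id}$. To solve for $a_t$, put $e=x/r$ and write $\nabla y_t=-|\nabla\Gamma|\big((1+tv_1)e+tv_2\big)$ with $v_2\perp e$. The characteristic equations are
$$\frac{de}{d\tau}=-\frac{tv_2}{1+tv_1},\qquad\frac{d\log a_t}{d\tau}=\frac{t\,rf}{|\nabla\Gamma|(1+tv_1)}.$$
By (4.1), their right-hand sides are $O(|t|\tau^{-2})$, and their first derivatives in $(e,t)$ are $O(\tau^{-2})$. These bounds are integrable on $[3,\infty)$. Following the characteristic from any point back to $\tau=3$ and using Gronwall's lemma, we obtain a function $a_t(x)$, smooth in $(x,t)$ for $x\ne0$, with $|a_t-1|\lesssim|t|$ and $|\partial_ta_t|\lesssim1$.

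The direction $e$ changes by $O(|t|)$ along a characteristic. For small $t_0$, this gives $a_t=1$ outside $\mathcal C_2$. Steps 3 and 4 now apply, with
$$|\partial_sa|\lesssim|z_0|^{-1}\lesssim r^{d-2}\tau^2\approx s^{-1}\log^2s.\qquad∎$$

By Step 4, every $y_t$ is a limit of finite energy solutions whose data are probability measures converging to $\delta_0$. In these examples, no sequentially weak-$\star$-to-$L^1$ continuous solution map on $\mathcal M(\Omega)$ can agree with all finite energy solutions.

## 5. First-order optimality conditions

In [6, 14], optimality conditions are derived by differentiating the control-to-state map. This is not possible in general here, even when Theorem 3.1 applies.

**Example 5.1.** Let $d=3$, with $\Omega$ and $\Gamma$ as in Section 4. Choose a smooth $a>0$ with $a(v)=1/(1+4v)$ on $[0,\frac18]$ and $a(v)=1$ for $|v|\ge\frac12$. The coefficient
$$A(x,s)=a\Big(\frac{s-\Gamma(x)}{1+\Gamma(x)}\Big)\mathrm{Id}$$
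satisfies $|\partial_sA|\lesssim(1+|s|)^{-1}$. As in Step 4 above, $S((1+\varepsilon)\delta_0)=\Gamma+(1+\Gamma)v(\Gamma)$ for $\varepsilon\geq0$, where
$$(1+\Gamma)v'=\frac{1+\varepsilon}{a(v)}-1-v,\qquad v(0)=0.$$
For $\varepsilon=0$ we have $v=0$. For $\varepsilon>0$, the right-hand side is at least $\varepsilon+3v$ on $[0,\frac18]$, so $v\ge\min\{\frac18,\frac\varepsilon3\Gamma^3\}$. It follows that, for small $\varepsilon$,
$$\|S((1+\varepsilon)\delta_0)-S(\delta_0)\|_{L^1}\gtrsim\varepsilon^{2/3}.$$
Thus $S$ is not directionally differentiable even as a map into $L^1(\Omega)$.

We therefore work with pairs. An admissible pair $(\bar y,\bar u)$ of finite cost is a *local solution* of (P) if it minimizes $J$ among the admissible pairs whose state is close to $\bar y$ in $W_0^{1,q}$. When states are unique, this includes the $W^{-1,q}$-local solutions used in [14], because $y\mapsto-\nabla\cdot A(y)\nabla y$ is continuous from $W_0^{1,q}$ to $W^{-1,q}$.

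**Theorem 5.2.** *Let Assumption 1.1 hold, let $y_d\in L^\infty(\Omega)$, and let $(\bar y,\bar u)$ be a local solution of (P).*

1. *We have $\bar y\in H_0^1(\Omega)$, $\bar u\in H^{-1}(\Omega)$, and $\|\bar y\|_{L^\infty}\le M:=\|y_d\|_{L^\infty}$.*
2. *Suppose that $A$ is $C^1$ in $s$, with $\partial_sA$ bounded on $\Omega\times[-k,k]$ for each $k$. Then there is $\bar p\in H_0^1\cap L^\infty$ such that, for test functions in $H_0^1\cap L^\infty$,*
$$-\nabla\cdot A(\bar y)^T\nabla\bar p+\partial_sA(\bar y)\nabla\bar y\cdot\nabla\bar p=\bar y-y_d,\tag{5.1}$$
*and*
$$\|\bar p\|_{L^\infty}\le\gamma,\qquad\gamma\|\bar u\|+\int_\Omega\bar p\,d\bar u=0.\tag{5.2}$$
3. *If, in addition, $A$ is symmetric, then $\bar p$ is Hölder continuous on $\overline\Omega$, and*
$$\operatorname{supp}\bar u^+\subset\{\bar p=-\gamma\},\qquad\operatorname{supp}\bar u^-\subset\{\bar p=\gamma\}.\tag{5.3}$$
*In particular, these supports are disjoint compact subsets of $\Omega$.*

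Bounds as in part 1 are known for linear and semilinear equations [6, 18, 19], and we use the truncation idea found in [19]. Together with Proposition 2.4, part 1 gives existence of optimal controls with bounded state. In [14, Section 4.4] this is obtained only for $\rho=\mathrm{Id}$.

### 5.1. Bounded states and existence of an adjoint state

*Proof of Theorem 5.2.1.* Suppose that $M<k<\|\bar y\|_{L^\infty}\le\infty$. We have $A(T_k\bar y)\nabla T_k\bar y=A(\bar y)\nabla T_k\bar y$. By Proposition 2.1.2, $T_k\bar y$ is therefore a state for a control of norm at most $\|\bar u\|$. Its tracking cost is strictly smaller than that of $\bar y$. As $k\uparrow\|\bar y\|_{L^\infty}$, we have $T_k\bar y\to\bar y$ in $W_0^{1,q}$, which contradicts local optimality. Hence $\bar y=T_M\bar y\in H_0^1$. ∎

*Proof of Theorem 5.2.2.* We penalize the state equation in the manner of Lions [15]. Replace $A(x,s)$ by $A(x,\pi(s))$, where $\pi\in C_c^\infty(\mathbb R)$ is the identity on $[-M-1,M+1]$. Then $\partial_sA$ is bounded. The operator $\mathcal A(y):=-\nabla\cdot A(y)\nabla y$ is continuous and sequentially weakly continuous from $H_0^1$ to $H^{-1}$.

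If $y\in H_0^1$ and $\mathcal A(y)\in\mathcal M$, then $(T_My,\mathcal A(T_My))$ is admissible for the original problem and costs no more than $(y,\mathcal A(y))$. Since $T_M$ is continuous on $H_0^1$, there is a closed ball $U\subset H_0^1$ around $\bar y$ with
$$J(y,\mathcal A(y))\ge J(\bar y,\bar u)\qquad\text{whenever }y\in U,\ \mathcal A(y)\in\mathcal M.\tag{5.4}$$

Equip $H^{-1}$ with the norm dual to $\|\nabla\cdot\|_{L^2}$. By the direct method, the functional
$$J(y,u)+\frac n2\|u-\mathcal A(y)\|_{H^{-1}}^2+\frac12\|\nabla(y-\bar y)\|_{L^2}^2$$
has a minimizer $(y_n,u_n)$ in $U\times(\mathcal M\cap H^{-1})$, with value at most $J(\bar y,\bar u)$. Thus $u_n-\mathcal A(y_n)\to0$ in $H^{-1}$, and every weak limit point $(y,u)$ satisfies $u=\mathcal A(y)$. Lower semicontinuity and (5.4) imply $y_n\to\bar y$ in $H_0^1$. Hence $u_n\to\bar u$ in $H^{-1}$ and weak-$\star$ in $\mathcal M$.

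Put $p_n:=n(-\Delta)^{-1}(u_n-\mathcal A(y_n))$. Optimality in $u$ gives
$$\langle v-u_n,p_n\rangle+\gamma\|v\|-\gamma\|u_n\|\ge0\qquad\forall v\in\mathcal M\cap H^{-1}.$$
It follows that $|p_n|\le\gamma$ and $\langle u_n,p_n\rangle\le-\gamma\|u_n\|$. For large $n$, $y_n$ is interior to $U$. Variation in a direction $\varphi\in H_0^1\cap L^\infty$ gives
$$\int\big(A(y_n)\nabla\varphi+\varphi\,\partial_sA(y_n)\nabla y_n\big)\cdot\nabla p_n=\int(y_n-y_d)\varphi+\int\nabla(y_n-\bar y)\cdot\nabla\varphi.$$
Taking $\varphi=p_n$ and using $|p_n|\le\gamma$ shows that $(p_n)$ is bounded in $H_0^1$. A weak limit point $\bar p$ satisfies (5.1), $|\bar p|\le\gamma$, and $\langle\bar u,\bar p\rangle\le-\gamma\|\bar u\|$. This proves (5.2). ∎

### 5.2. Continuity of the adjoint state

At this stage the drift in (5.1) is only known to lie in $L^2$, so the usual regularity theory does not apply. We use the state equation and the sign information in (5.2) to construct a bounded function that compensates for the drift.

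*Proof of Theorem 5.2.3.* Write $y=\bar y$, $P=-\bar p/\gamma$, $\rho=A(y)$, $L=L_\rho$, and $|\zeta|_\rho^2=\rho\zeta\cdot\zeta$. Put $Y:=|\nabla y|_\rho$. By (5.1) and (5.2), $LP\in L^1$, and for some constants $\beta$ and $C$,
$$|LP|\le\beta Y|\nabla P|_\rho+C,\qquad|P|\le1,\qquad P=\pm1\quad\bar u^\pm\text{-a.e.}$$
Both equations may be tested with functions in $H_0^1\cap L^\infty$. Since $\rho$ is symmetric, the usual chain and product rules for $L$ hold in distributions for smooth functions of $(y,P)$.

*Step 1: a bounded auxiliary function.* For $\varepsilon>0$ and $|t|\le1$ let
$$\Theta(t):=\log\frac{1+\varepsilon+t}{1+\varepsilon-t},\qquad H(t):=\log\big((1+\varepsilon)^2-t^2\big).$$
Then $|\Theta''|\le(\Theta')^2$, $|H'|\le\Theta'$, and $-H''\ge\frac12(\Theta')^2$. Also $\Theta(P)\bar u=\Theta(1)|\bar u|$. With $X:=\Theta'(P)|\nabla P|_\rho$, Young's inequality gives
$$\begin{aligned}
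L(y\,\Theta(P))&\ge\Theta(1)|\bar u|-MX^2-(2+M\beta)XY-C_\varepsilon\\
&\ge\Theta(1)|\bar u|-C_1(X^2+Y^2)-C_\varepsilon,\\
L(H(P))&\ge\tfrac12X^2-\beta XY-C_\varepsilon\ge\tfrac14X^2-\beta^2Y^2-C_\varepsilon,\\
L(-y^2/2)&\ge Y^2-M|\bar u|.
\end{aligned}$$
The constant $C_1$ is independent of $\varepsilon$, whereas $\Theta(1)\to\infty$ as $\varepsilon\to0$. Put $C_2:=4(C_1+1)$ and $C_3:=C_1+1+\beta^2C_2$, and fix $\varepsilon$ with $\Theta(1)\ge MC_3$. Then
$$\Psi:=y\,\Theta(P)+C_2H(P)-C_3y^2/2\in H^1\cap L^\infty$$
satisfies
$$L\Psi\ge X^2+Y^2-C,\qquad|\nabla\Psi|_\rho^2\lesssim X^2+Y^2.\tag{5.5}$$

*Step 2: decay of the oscillation.* Let $r\le1$, and suppose that either $B_{4r}(x_0)\subset\Omega$ or $x_0\in\partial\Omega$. Let $P^*$ and $P_*$ be the essential supremum and infimum of $P$ on $\Omega\cap B_{4r}$. Let $\phi$ be one of the functions
$$P^*-P+r^2,\qquad P-P_*+r^2.$$
In $\Omega\cap B_{4r}$,
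$$L\log\phi=\frac{L\phi}\phi+|\nabla\log\phi|_\rho^2\ge\frac12|\nabla\log\phi|_\rho^2-\frac{\beta^2}2Y^2-Cr^{-2}.$$
By (5.5), $v:=\log\phi+(1+\beta^2)\Psi$ satisfies $Lv\ge\nu|\nabla v|_\rho^2-Cr^{-2}$, with $\nu>0$ independent of the ball. Hence $Q:=e^{\nu v}$ satisfies
$$LQ+Cr^{-2}Q\ge0,\qquad Q\approx\phi^\nu.$$
The weak Harnack inequality and its boundary version [10, Theorems 8.18 and 8.26] apply to $Q$ with constants independent of $r$.

In the interior case, choose $\phi$ so that $\phi\ge\frac12(P^*-P_*)$ on half of $B_{2r}$. In the boundary case $P$ has zero trace, so we can choose $\phi$ with this lower bound on $\partial\Omega\cap B_{4r}$; moreover, $|B_{2r}\setminus\Omega|\gtrsim r^d$. In both cases we obtain $\phi\ge c(P^*-P_*)$ on $\Omega\cap B_r$, with a fixed $c\in(0,1)$. Thus
$$\operatorname{osc}_{\Omega\cap B_r}P\le(1-c)\operatorname{osc}_{\Omega\cap B_{4r}}P+r^2.$$
Iterating these interior and boundary estimates gives Hölder continuity on $\overline\Omega$, as in [10, Lemma 8.23 and Theorem 8.29].

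The sets $\{\bar p=\mp\gamma\}$ are therefore compact in $\Omega$. By (5.2) they carry $\bar u^\pm$, which proves (5.3). ∎
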